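# Nonlinear Codes Lower the Writing Cost of Scheduled PRUW With Heterogeneous Databases at Minimum Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether linear codes minimize the writing cost of private read update write (PRUW), and whether the answer depends on the sizes of the $N$ databases. We work at minimum storage, where the $N-1$ smallest databases together have room for exactly one model. The $M$ submodels are long, downloads are unrestricted, and the order of updates is known to the users in advance but hidden from the databases. For any fixed database sizes of this kind and all large $M$, the best linear code has writing cost $\frac{N}{N-1}(1+\frac12+\dots+\frac1M)$. If all databases have the same size, no code does better. Otherwise, a perfectly private, zero-error nonlinear code saves a small fraction of this cost, and the fraction does not vanish as $M$ grows.

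## I. Introduction

Private read update write (PRUW) [1]–[4] lets a sequence of users train a model stored at $N$ non-colluding databases. Each user changes one of $M$ submodels, and no database learns the index, the update or the model. Vithana and Ulukus [1], [2] allow databases of different sizes, and fill them with a mixture of MDS codes, building on placements from private information retrieval (PIR) [5]. The schemes in [1]–[4] are linear, and they need more storage than security alone requires. It is natural to ask whether unequal sizes only complicate the placement of a code, or whether they change which kind of code is optimal.

In this paper, we show that they can change the kind of code. We study the writing cost at the least storage that permits security. Downloads are unrestricted, and the users know the schedule of updates, as in offline oblivious RAM [8], [9] and in training with lookahead [13]. In this setting, and for large $M$, linear codes are optimal if and only if the databases are homogeneous. A database that is smaller than the largest one can hold blocks whose keys are longer than the blocks themselves. We use such keys to hide which submodel a block forgets when it is partly rewritten.

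The closest nonlinear construction is due to Sun and Jafar [7]. They reduce the storage of two-message PIR by using Boolean products, several rounds and vanishing error; see also [6]. Linear codes are also known to be insufficient for specially built networks [14]. Our blocks are based on a known distribution [16] that violates Ingleton's inequality [15]. Logarithmic lower bounds for oblivious RAM [8]–[10] count both reads and writes at a passive server. Write-only oblivious RAM has constant cost when a constant fraction of the storage is spare [11], and oblivious RAM with little spare storage is studied in [12].

## II. Problem Formulation

The model at time $t$ is $W^{[t]}=(W_1^{[t]},\dots,W_M^{[t]})$, with each submodel in $\mathbb F_q^L$. There are $N\ge2$ databases with sizes $\mu(1)\ge\dots\ge\mu(N)>0$. They are *homogeneous* if $\mu(1)=\mu(N)$, and *heterogeneous* otherwise. A scheme is a sequence of protocols with $L\to\infty$, in which the content of database $n$ satisfies

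$$H(S_n^{[t]})\le\mu(n)ML+o(L).$$

Entropies are in $q$-ary units.

*Schedule:* The user at time $t$ adds an update $\Delta^{[t]}$ to submodel $\theta^{[t]}$. The sequence $(\theta^{[t]})$ is arbitrary. It is known to all users and at initialization, which is an assumption not made in [1]. The updates are not known in advance. Users have private randomness, and share no other state. A user may interact with the databases for any number of rounds. The databases act deterministically and do not communicate with each other.

*Privacy and security:* The view of a database consists of its initial content and all messages it receives. Its distribution must not depend on the schedule, the initial model or the updates. As in [2], this protects the whole history.

*Correctness:* Given the schedule, $W^{[t]}$ must be a function of $S_{1:N}^{[t]}$ for every $t$.

*Minimum storage:* Let the model and the updates be independent and uniform. Each $S_j^{[t]}$ is then independent of $W^{[t]}$, so

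$$H(S_{1:N}^{[t]}\mid W^{[t]},S_j^{[t]})=H(S_{1:N}^{[t]}\mid S_j^{[t]})-ML\le\Big(\sum_{n\ne j}\mu(n)-1\Big)ML+o(L).\tag{1}$$

Every scheme therefore needs $\sum_{n\ge2}\mu(n)\ge1$. We speak of *minimum storage* when equality holds.

A scheme has writing cost $C_W$ if each user uploads at most $C_WL+o(L)$ symbols, including queries. Downloads are not counted. The infimum of $C_W$ over all schemes is $C_W^*$.

A scheme is *linear* if, for every schedule and horizon $T$ and for uniform data, there is a random variable $\Omega$ with $H(\Omega)=o(L)$, given which $S_{1:N}^{[0:T]}$ is an affine function of a uniform vector over $\mathbb F_q$. The schemes of [1]–[4] are linear, with $\Omega$ the queries. The infimum of $C_W$ over linear schemes is $C_W^{\rm lin}$. We write $\mathcal H_M=\sum_{j=1}^M1/j$.

## III. Main Result

**Theorem 1.** *Fix sizes with $\sum_{n\ge2}\mu(n)=1$, and consider PRUW with a known schedule and unrestricted downloads, as in Section II. For all sufficiently large $M$:*

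*(a) The optimal cost of linear schemes is*

$$C_W^{\rm lin}=\frac N{N-1}\mathcal H_M.$$

*(b) If the databases are homogeneous, then $C_W^*=C_W^{\rm lin}$.*

*(c) If the databases are heterogeneous, then*

$$\frac N{N-1}\Big(1+\frac{\lfloor\log_2M\rfloor}2\Big)\le C_W^*\le\frac{N-10^{-6}}{N-1}\mathcal H_M<C_W^{\rm lin}.$$

*For homogeneous databases, (a) and (b) hold for every $M$.*

**Remark 1.** Take $N=3$ and $M$ large. The sizes $(0.5,0.5,0.5)$, $(1,0.5,0.5)$ and $(0.6,0.6,0.4)$ all have linear cost $\frac32\mathcal H_M$. This cost is optimal only for the first. We have not optimized the constant $10^{-6}$. By the lower bound in (c), no code saves more than a fraction $1-\frac1{2\ln2}\approx0.28$ as $M\to\infty$.

**Remark 2.** The gain comes from the following distribution [16]. Let $C,D$ be independent fair bits, $A=C\wedge D$ and $B=C\vee D$. Let

$$h=2-\tfrac34\log_23=0.811278\ldots$$

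be the entropy of $A$ in bits. Then $I(A;B)=2h-\frac32>0$ bits, while $I(A;B|C)=I(A;B|D)=I(C;D)=0$. Linear random variables cannot behave this way [15]. The saving in (5) below disappears if $2h$ is replaced by $\frac32$.

**Remark 3.** The lower bounds also hold when the users do not know the schedule. Our schemes do use it, and look at most $M$ steps ahead. We do not know whether the nonlinear gain survives without lookahead. Our schemes download the whole storage, so we make no claim about the reading cost or the total cost.

## IV. Proposed Scheme

We describe a family of schemes with a parameter $\beta$. The choice $\beta=0$ gives the linear scheme. The nonlinear scheme uses

$$\beta=\frac1{600N}\le\frac1{1200},\qquad K=\Big\lfloor\frac M{\ln M}\Big\rfloor,$$

with $M$ large enough that $96K\le M$. Sizes are measured in units of $L$ symbols. Rounding changes them by $O(\log L)$ symbols, which we omit.

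### A. PRUW Scheme

Extend the schedule arbitrarily to $t\le0$, with zero updates. The initial storage is the one that the rules below give at time $0$. For an interval of times $J=[a,b]$, of length $b-a+1$, let

$$\mathcal O(J)=\{1,\dots,M\}\setminus\{\theta^{[a+1]},\dots,\theta^{[b]}\}.$$

These are the submodels that stay unchanged throughout $J$.

A *seed on $J$* is an element $\varphi(W_{\mathcal O(J)})+Z$ of a finite abelian group. Here $\varphi$ is a public hash function and $Z$ is a *pad* kept at database 1. There is a separate hash function for each kind of seed, each creation time modulo $M$ of the object it belongs to, and each set $\mathcal O(J)$. Thus the number of hash functions does not depend on $L$, and seeds in use at the same time have different hash functions.

*Storage:* Databases $2,\dots,N$ hold two kinds of objects, cells and flags.

For every $t$ and every $j\le M$, there is a *cell* of size $w_j$ and lifetime $j$. It is a seed on $[t,t+j-1]$, and it is stored during that interval.

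For every $t$ and every $k\le K$, there is a *flag* of scale $k$, which lives during $J=[t,t+48k-1]$. Choose $r$ so that $4r$ bits have size $\beta/k$. The flag is a chain

$$A\subset C\subset B\subset\{1,\dots,4r\},\qquad |A|=r,\quad|C|=2r,\quad|B|=3r.$$

Split $J$ into consecutive intervals $J_A,J_C,J_B$ of lengths $k,46k,k$. Only $A$ is stored during $J_A$, only $C$ during $J_C$, and only $B$ during $J_B$. Up to lower order terms, these sets have sizes $h\beta/k$, $\beta/k$ and $h\beta/k$.

A flag is generated by three seeds. The first lies in $\mathbb Z_{\binom{4r}{2r}}$ and selects half of the ground set. The other two lie in $\mathbb Z_{\binom{2r}{r}}$, and each selects half of a given $2r$-element set. They are used in one of three modes, where a bar denotes the complement.

| Mode | First seed | Second seed | Third seed | Remaining sets |
|---|---|---|---|---|
| 0 | $C$, on $J$ | $A\subset C$, on $J_A$ | $A'\subset\bar C$, on $J_B$ | $B=C\cup A'$ |
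| 1 | $D$, on $J$ | $A\subset D$, on $J$ | $A'\subset\bar D$, on $J_C$ | $C=A\cup A'$, $B=A\cup\bar D$ |
| 2 | $D$, on $J$ | $A\subset D$, on $J_A\cup J_C$ | $A'\subset\bar D$, on $J_C\cup J_B$ | $C=A\cup A'$, $B=D\cup A'$ |

In every mode, the set stored at time $c$ depends only on seeds whose intervals contain $c$. It is therefore a function of the current model and the pads. The three pads have total size $2\beta/k$, and they are kept throughout $J$.

Let $\ell^+(t)$ and $\ell^-(t)$ be the distances from step $t$ to the next and the previous step that update submodel $\theta^{[t]}$. They may be infinite. The flag uses mode 1 if $\ell^+(t)$ and $\ell^-(t+48k)$ both lie in $[46k,47k)$. It uses mode 2 if both lie in $[47k,48k)$, and mode 0 otherwise.

Finally, consider the list of all models that are consistent with the stored objects and pads. The position of the true model in this list is stored at database 2, masked by a fresh pad at database 1.

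*Reading phase:* The user downloads everything, forms the list, and selects the true model. We need the list to be short, so that the position takes $o(L)$ symbols.

Fix a time $c$ and a set $I$ of submodels. Call an interval $J\ni c$ *covered* if $\mathcal O(J)$ meets $I$. The *weight* of a live cell is its size if its interval is covered, and zero otherwise. The weight of a live flag is $\beta/k$ times the first applicable number below:

- $h$, $1$ or $h$, according as $c$ lies in $J_A$, $J_C$ or $J_B$, if $J$ is covered;
- $\frac12$ in mode 0, if $c$ lies in $J_A$ or $J_B$ and that interval is covered;
- $\frac12$ in mode 1, if $c\in J_C$ and $J_C$ is covered;
- $1$ in mode 2, if $c\in J_C$ and both $J_A\cup J_C$ and $J_C\cup J_B$ are covered;
- $0$ otherwise.

Suppose that the seeds on covered intervals are independent and uniform, and that all other seeds are fixed. By the table, an object of weight $x$ then takes any given value with probability at most $q^{-xL+O(\log L)}$. For mode 2, this uses the fact that $C$ and $D$ determine both $A$ and $A'$.

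**Lemma 1.** *Suppose that the total weight is at least $|I|$ for every schedule, $c$ and $I$. Then the hash functions can be chosen so that every list has $L^{O(1)}$ entries.*

*Proof.* Choose all hash values independently and uniformly. Fix the time modulo $M$, the sets $\mathcal O(J)$ and modes given by some schedule, the pads, and the stored values. There are $q^{O(L)}$ such choices. Let $\Lambda$ be the number of consistent models. We bound its moments, as is done for subgraph counts in [19].

Condition on all hash values of $i\le L^2$ given models. For a further model, let $I$ be the set of submodels in which it differs from each of the $i$ models. At most $(i+1)^Mq^{|I|L}$ models give the same $I$. Every seed on a covered interval is evaluated at a new argument, so such a model is consistent with probability at most $q^{-|I|L+O(\log L)}$. Summing over $I$ gives

$$\mathbb E[\Lambda^{i+1}]\le L^{b}\,\mathbb E[\Lambda^i]$$

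for a constant $b$ independent of $L$ and $i$. Markov's inequality for the moment of order $L^2$ gives $\Pr(\Lambda>2L^b)\le2^{-L^2}$. A union bound completes the proof. ∎

*Writing phase:* The user computes $W^{[t]}$ and uploads the new pads, the new cells, and the new masked position. For a flag, the user uploads $A$, $C\setminus A$ or $B\setminus C$ when the corresponding interval begins. Over its life, a flag costs

$$\log_2\binom{4r}r+\log_2\binom{3r}r+\log_2\binom{2r}r\le8r\ \text{bits},$$

which is size $2\beta/k$. Expired objects and pads are deleted on a fixed timetable.

*Privacy:* Database 1 sees only uniform pads. In Section IV-B, a pad may serve several databases, but the pads used at any one database are independent and uniform. Fix the schedule and all data. The cell symbols and the masked positions at one database are then independent and uniform.

In each mode, the map from the three seeds to the chain $(A,C,B)$ is a bijection. This is clear in mode 0. In the other modes $A'=C\setminus A$, with $D=A\cup\bar B$ in mode 1 and $D=A\cup(B\setminus C)$ in mode 2. Every flag is therefore an independent uniform chain, whatever its mode. Hence each view has a fixed distribution.

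### B. Storage Mechanism

#### 1) Submodel encoding

An interval of length $j$ excludes at most $j-1$ submodels from $\mathcal O(J)$. Hence,

$$\text{every interval through } c \text{ of length at most } |I| \text{ is covered.}\tag{2}$$

For the linear scheme, take $w_j=1/j$ and no flags. There are $j$ live cells of lifetime $j$. So the total stored size is $M$, and by (2) the total weight is at least $|I|$.

In this case we replace Lemma 1 by a linear choice of hash functions. View each submodel as $M!$ symbols of an extension of $\mathbb F_q$, and use linear hash functions with indeterminate coefficients. The live cells give a square system in the model. By Hall's theorem, its determinant is a nonzero polynomial. Only finitely many systems occur, so over a large extension field one choice of coefficients makes them all invertible. Every list then has one entry, and no position is stored.

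For the nonlinear scheme, define the step function

$$s(x)=\begin{cases}0,&x<1,\\1,&1\le x<46,\\22,&46\le x<47,\\46,&47\le x<48,\\46+2h,&x\ge48,\end{cases}$$

and define the cell sizes by

$$\sum_{j=1}^mjw_j=m-\beta\sum_{k=1}^Ks(m/k),\qquad m=1,\dots,M.\tag{3}$$

The jumps of $s$ are $1,21,24,2h$, at $x=1,46,47,48$. Each jump enters a given $w_j$ for at most one $k$, so

$$0.96\le1-48\beta\le jw_j\le1.\tag{4}$$

The live flags of each scale occupy $\beta(46+2h)$. By (3) with $m=M$, cells and flags together occupy exactly $M$. Their upload per step is

$$U=\sum_{j=1}^Mw_j+2\beta\mathcal H_K=\mathcal H_M-\beta\mathcal H_K\Big(1+\frac{21}{46}+\frac{24}{47}+\frac{2h}{48}-2\Big)\le\mathcal H_M-0.00096\,\beta\mathcal H_K.\tag{5}$$

It remains to show that the flags make up for the smaller cells under every schedule.

**Lemma 2.** *With the sizes in (3), the total weight is at least $|I|$ for every schedule, $c$ and $I$.*

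*Proof.* Let $m=|I|\ge1$. By (2) and (3), the cells of lifetime at most $m$ have weight $m-\beta\sum_ks(m/k)$. We show that the flags of scale $k$ supply $\beta s(m/k)$ if their modes are suitable, and that longer cells compensate for unsuitable modes.

A live flag occupies $[c-p+1,c+f-1]$, where $p,f\ge1$ and $p+f=48k+1$. If $m<k$, nothing is required of scale $k$. If $m\ge48k$, all its flags are covered, and they supply $\beta(46+2h)$ in any mode. In the other three ranges, we select flags as follows.

| Range | Selected flags | Number | Desired mode | Resulting weight | Thresholds $u_-,u_+$ |
|---|---|---|---|---|---|
| $k\le m<46k$ | $p\le k$ or $f\le k$ | $2k$ | 0 | $\beta$ | $k,\ \min\{46k,m+k\}$ |
| $46k\le m<47k$ | $p,f\le46k$ | $44k$ | 1 | $22\beta$ | $46k,\ 47k$ |
| $47k\le m<48k$ | $p,f\le47k$ | $46k$ | 2 | $46\beta$ | $47k,\ 48k$ |

By (2), the selected flags have at least the stated total weight if they are all in the desired mode. Call a selected flag *spoiled* if it is in another mode. A spoiled flag loses at most $\beta/k\le48\beta/m\le0.04/m$. We may assume $m<48K$, since otherwise no flag is selected. In particular, $2m\le M$.

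Let $E$ be the number of covered intervals through $c$ whose length lies in $(m,2m]$. By (4), their cells add weight at least $0.48E/m$. It therefore suffices to show that at most $12E$ flags are spoiled.

For $1\le p\le m$, put $t_p=c-p+1$ and

$$\lambda_p=\begin{cases}\ell^+(t_p),&\text{if }\theta^{[t_p]}\in I\text{ and }\ell^+(t_p)\ge p,\\p-1,&\text{otherwise.}\end{cases}$$

With $[x]^+=\max\{x,0\}$, we claim that

$$\sum_{p=1}^m[\min\{\lambda_p,2m\}-m]^+\le E,\qquad\sum_{p=1}^m[m-\lambda_p]^+\le E.\tag{6}$$

The first bound holds because the intervals that start at $t_p$ and have length in $(m,\lambda_p]$ are covered.

For the second, fix $a\in[c-m,c]$. Let $z_a\le m$ count the indices $p$ with $t_p>a$ and $t_p+\lambda_p\le a+m$. Each such step $t_p$ either updates a submodel outside $I$, or updates one that is updated again by step $a+m$. Hence, for $1\le i\le z_a$, the steps $a+1,\dots,a+m+i-1$ update at most $m+i-1-z_a<m$ distinct members of $I$. The interval of length $m+i$ that starts at $a$ is thus covered, and so $\sum_az_a\le E$. Since $\lambda_p\ge p-1$, each $p$ is counted for exactly $[m-\lambda_p]^+$ values of $a$. This proves (6).

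Call a pair $(p,u)$ with $1\le u\le2m$ *misleading* if exactly one of $\lambda_p\ge u$ and $m\ge u$ holds. By (6), there are at most $2E$ misleading pairs. Reversing time, with $c+f$ and $\ell^-$ in place of $t_p$ and $\ell^+$, we define misleading pairs $(f,u)$. There are at most $2E$ of these as well.

The thresholds in the table satisfy $u_-\le m<u_+\le2m$. Suppose that $p\le u_-$ and that neither $(p,u_-)$ nor $(p,u_+)$ is misleading. Then $\lambda_p\in[u_-,u_+)$. In particular $\lambda_p\ge p$, so $\ell^+(t_p)=\lambda_p$. The same reasoning applies to $f$ and $\ell^-(c+f)$. In the first range, this conclusion at one end of the flag forces mode 0. In the other two ranges, the conclusions at both ends force the desired mode.

Every spoiled flag can therefore be charged to a misleading pair. Each threshold is strictly increasing in $k$, and comparing $u$ with $m$ shows whether it is a lower or an upper threshold. So a pair receives at most one charge from each of the three ranges. At most $3\cdot4E=12E$ flags are spoiled. ∎

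#### 2) Submodel partitioning

We place the objects so that all $N$ databases receive the same upload.

All flags go to database $N$. For each flag of scale $k$, each of databases $2,\dots,N-1$ receives a piece of size $2\beta/k$ of the cell that has the same interval. These pieces take values in the product of the flag's three seed groups, and they reuse its pads. The cell is large enough, since $2\beta(N-2)/k<0.96/(48k)\le w_{48k}$. The room left at database $n$ is

$$e_n=\begin{cases}\mu(n)M-96\beta K,&2\le n<N,\\\mu(N)M-(46+2h)\beta K,&n=N.\end{cases}$$

The remaining cell symbols occupy exactly $\sum_{n\ge2}e_n$. Those created in one step have some total size $v\ge\frac12\mathcal H_M$. If all $e_n$ are equal, split every cell equally. This covers $N=2$, and it covers the homogeneous linear scheme for every $M$.

Otherwise, sort these symbols by lifetime. Call the longest-lived part, of size $v/(N-1)$, *long*, and call the rest *short*. Let the long symbols occupy storage $\tau$, and the short ones $(N-2)\rho$. Since $w_j\le1/j$ and $v/(N-1)\ge(\ln M)/(2N)$, every short symbol has lifetime at most $\lceil M^{1-1/(2N)}\rceil$. Hence $\rho=o(M)$. For large $M$, the numbers

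$$\phi_n=\frac{e_n-\rho}{\tau-\rho},\qquad n=2,\dots,N,$$

are nonnegative and sum to one. For each lifetime, give database $n$ a fraction $\phi_n$ of the long symbols and a fraction $(1-\phi_n)/(N-2)$ of the short ones. It then receives $v/(N-1)$ per step and stores $\phi_n\tau+(1-\phi_n)\rho=e_n$.

In each step, use one common pad symbol for the $i$th longest-lived of these symbols at every database. For each $j$, the number of new symbols of lifetime at least $j$ at database $n$ is nondecreasing in $\phi_n$. So every pad is needed longest by the database with the largest $e_n$, and these pads occupy $\max_ne_n$. Including the pads of the flags, database 1 stores

$$96\beta K+\max_ne_n\le\max\{\mu(2)M,\ \mu(N)M+96\beta K\}.$$

This is at most $\mu(1)M$ if $\beta=0$. For $\beta>0$, it is at most $\mu(1)M$ for large $M$ provided that $\mu(N)<\mu(1)$. This is the only place where the scheme uses heterogeneity.

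Every database receives $U/(N-1)$ per step, so $C_W=\frac N{N-1}U$. For $\beta=0$, we have $U=\mathcal H_M$. For $\beta=1/(600N)$, (5) gives

$$C_W\le\frac{N\mathcal H_M-1.6\cdot10^{-6}\,\mathcal H_K}{N-1}.$$

Since $\mathcal H_K/\mathcal H_M\to1$, the upper bounds of Theorem 1 follow.

## V. Converse

Fix a horizon $T$, and let the initial model and the updates be independent and uniform. The successive values of the submodels, which we call *versions*, are then independent and uniform. They are also independent of the view of any one database. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $o(L)$. We say that $Y$ *determines* $X$ if $H(X|Y)=o(L)$.

By (1), the pair $(W^{[t]},S_1^{[t]})$ determines $S_{1:N}^{[t]}$. For homogeneous databases, so does $(W^{[t]},S_n^{[t]})$ for every $n$. The first fact gives

$$H(S_n^{[0:T]})=H(S_n^{[0:T]}\mid W^{[0:T]})\lesssim H(S_1^{[0:T]}).$$

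The contents of a database are functions of its initial content and its uploads. Therefore,

$$TC_WL+ML\sum_{n=1}^N\mu(n)\gtrsim\frac N{N-1}\sum_{n=2}^NH(S_n^{[0:T]}).\tag{7}$$

By privacy, entropies of the contents of a single database do not depend on the schedule. We bound them using the schedules of period $m\le M$, which update submodels $1,\dots,m$ cyclically.

### A. Linear Schemes and Homogeneous Databases

For $0\le a\le b\le T$, define

$$v_n(a,b)=I(S_n^{[a]};S_n^{[b]}\mid S_n^{[0:a-1]},S_n^{[b+1:T]})\ge0.$$

The chain rule gives $\sum_{a\le b}v_n(a,b)=H(S_n^{[0:T]})$.

**Lemma 3.** *At minimum storage, suppose that the scheme is linear or that the databases are homogeneous. Then, for $m\le M$ and $m\le c\le T-m$,*

$$\sum_{n=2}^N\ \sum_{a\le c\le b,\ b-a<m}v_n(a,b)\gtrsim mL.$$

*Proof.* Use the schedule of period $m$. For $1\le i\le m$, let $\xi_i$ be the version written at step $c-m+i$. It is replaced at step $c+i$. Let $G$ consist of $S_1^{[0:c]}$ and all other versions that have existed by time $c$. Correctness and privacy give

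$$mL=H(\xi\mid G)\le\sum_{n=2}^NH(S_n^{[c]}\mid G).\tag{8}$$

Fix $n\ge2$, and put

$$X=S_n^{[0:c]},\qquad P_i=S_n^{[0:c-m+i-1]},\qquad F_i=S_n^{[c+i:T]}.$$

Then $(G,\xi)$ determines $X$, and $(G,\xi_{<i})$ determines $P_i$. Also, $F_i$ is determined by the view of database 1 and the versions other than $\xi_{\le i}$. Hence,

$$I(F_i;\xi_{\le i}\mid G,\xi_{>i})=o(L).\tag{9}$$

We construct a sequence $\tilde F_0$, with suffixes $\tilde F_i$, such that $(X,\tilde F_0)$ has the distribution of $(X,F_0)$ and

$$I(\tilde F_0;G,\xi\mid X)=o(L),\qquad I(\tilde F_i;\xi_{\le i}\mid G,\xi_{>i})=o(L).\tag{10}$$

For homogeneous databases, take $\tilde F_0=F_0$. Here $(X,W^{[0:c]})$ determines $(G,\xi)$, and $I(F_0;W^{[0:c]}\mid X)=0$ by privacy. Together with (9), this gives (10).

For a linear scheme, we use a conditionally independent copy [17] and common information [18]. Draw $\tilde F_0$ from the distribution of $F_0$ given $(X,\Omega)$, independently of everything else. The first term in (10) is then at most $H(\Omega)$. Given $\Omega$, let $Y_i$ consist of the linear forms in the intersection of the spans of $X$ and $F_i$. It is a function of each of them, and they are independent given $(Y_i,\Omega)$. So $\tilde F_i$ depends on $(G,\xi)$ only through $(Y_i,\Omega)$. By data processing, the second term in (10) exceeds the left side of (9) by at most $H(\Omega)$.

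In both cases, $S_n^{[c]}$ is part of both $X$ and $\tilde F_0$, and (10) gives $I(X;\tilde F_m\mid G)=o(L)$. Thus,

$$\begin{aligned}
H(S_n^{[c]}\mid G)&\lesssim\sum_{i=1}^mI(X;\tilde F_{i-1}\mid\tilde F_i,G)\\
&\lesssim\sum_{i=1}^mI(X;\tilde F_{i-1}\mid\tilde F_i,G,\xi_{<i})\\
&\lesssim\sum_{i=1}^m\big[H(F_{i-1}\mid F_i,P_i)-H(F_{i-1}\mid F_i,X)\big]\\
&=\sum_{i=1}^m\ \sum_{a=c-m+i}^cv_n(a,c+i-1).
\end{aligned}$$

The second line uses $I(\xi_{<i};\tilde F_{i-1}\mid G)\le I(\xi_{<i};\tilde F_{i-1}\mid G,\xi_{\ge i})=o(L)$, where the inequality holds because the $\xi_i$ are independent given $G$. The third line uses the first part of (10) and the fact that $(G,\xi_{<i})$ determines $P_i$. The last line is the chain rule. Summing over $n$ and applying (8) proves the lemma. ∎

Let $x_j$ be the sum of $v_n(a,b)$ over $n\ge2$ and all intervals of length $j$. Summing Lemma 3 over $c$ gives

$$\sum_{j\le m}jx_j\gtrsim(T-2M)mL,\qquad m=1,\dots,M.$$

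Multiply these bounds by $\frac1{m(m+1)}$ for $m<M$ and by $\frac1M$ for $m=M$, and add them. Each $x_j$ with $j\le M$ gets coefficient one, so

$$\sum_{n=2}^NH(S_n^{[0:T]})\ge\sum_{j\le M}x_j\gtrsim(T-2M)\mathcal H_ML.$$

Substitute this in (7), let $L\to\infty$, and then let $T\to\infty$. We obtain $C_W\ge\frac N{N-1}\mathcal H_M$, which completes parts (a) and (b).

### B. Arbitrary Schemes

Without Lemma 3, we can still use dyadic time scales, in the spirit of [10]. Let $d=\lfloor\log_2M\rfloor$, let $2^d$ divide $T$, and put

$$g(m)=\sum_{n=2}^NH(S_n^{[m]},S_n^{[2m]},\dots,S_n^{[T]}),\qquad m=1,2,4,\dots,2^d.$$

Under the schedule of period $m$, each multiple of $m$ has $m$ versions that are present at no other multiple. Conditioning on $S_1^{[0:T]}$ gives $g(2^d)\ge TL$.

For $m<2^d$, write "odd" and "even" for the odd and even multiples of $m$ in $[1,T]$. Under the schedule of period $m$,

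$$g(m)-g(2m)\ge H(S_{1:N}^{\rm odd}\mid S_{1:N}^{\rm even},S_1^{[0:T]})\gtrsim H(W^{\rm odd}\mid W^{\rm even},S_1^{[0:T]})=\frac{TL}2.$$

Hence $g(1)\gtrsim(1+d/2)TL$. Substituting in (7) gives the lower bound in (c), and completes the proof of Theorem 1. ∎
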